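# A two-thirds law for the spectral gap of fractional neural attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional neural attention (FNA) scores pairs of tokens with the power law $(1+r)^{-(d+\alpha)}$, and its fast mixing has been attributed to Lévy jumps of order $\alpha<2$. We determine how large its spectral gap can be, over all token embeddings and bandwidths, for a head of dimension $d\ge3$ with tied query and key projections. Suppose that every query gives half of its attention to tokens of total stationary mass at most $1/N$. Then the optimal gap has order $N^{-2/(3d)}$ for $N\le d^{3d/2}$, and order $d^{3\alpha/2-1}N^{-\alpha/d}$ for larger $N$, with constants that depend only on $\alpha$. The Gaussian kernel gives $N^{-2/d}$. The advantage of FNA is therefore real, but the Lévy exponent governs it only in contexts of superexponential length. We also find the exact high-dimensional frontier between the gap and the variance of the tokens. Finally, we construct kernels with the same tail as FNA for which the exponent $2/3$ is replaced by an arbitrarily small one.

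---

An attention head [1] has to single out a small part of its context, and it has to spread information across the whole context. The second ability is commonly measured by the spectral gap of the attention matrix, which motivated the random links of BigBird [2]. The two demands compete. Uniform attention has the largest possible gap and selects nothing, whereas the identity matrix does not mix at all.

Qu, Ly and Gong [3] introduced fractional neural attention (FNA), whose scores decay as a power of the query–key distance. They derived a fractional generator of order $\alpha$ in the small-bandwidth limit. In trained heads with tied projections, they found larger spectral gaps than for Gaussian attention, with almost no dependence on $\alpha<2$. Their study leaves open how far the gap could be raised by a better embedding or bandwidth, and whether any advantage remains when the heads being compared are equally selective.

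The closest earlier bound for arbitrary point sets is due to Spielman and Teng [4]. In fixed dimension, it shows that bounded-degree nearest-neighbor graphs on $n$ points have gap $O(n^{-2/d})$. It does not cover dense, heavy-tailed graphs. For softmax attention, the gap has been related to temperature and entropy [5] and analyzed at random initialization [6], and the onset of selectivity has been located for independent keys in fixed dimension [7]. Fractional diffusion maps [8] and radial kernel matrices in high dimension [9] have been studied under distributional assumptions on the data.

In this study, we solve the extremal problem for tied heads, uniformly in the dimension $d\ge3$. The upper bounds come from writing FNA as a mixture of Gaussian walks and applying the Heisenberg and Hardy inequalities at each scale. Two constructions match them: a sparse random subset of a sphere, and a sheared lattice in a ball. The answer contains an exponent $2/3$ that the continuum generator does not detect. Its origin also shows how to change the kernel so as to improve it.

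## Theoretical framework of selective mixing

We first define the walk and its selectivity. We then bound the gap in terms of the variance of the tokens, and finally optimize it at a given selectivity. All proofs of the theorems are in "Methods".

### Attention as a reversible walk.

Throughout, the query and key projections are equal, as in the spectral analysis of [3]. They need not be orthogonal. Let $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge2$, be the projected tokens divided by the distance scale $\kappa$. These points are arbitrary and may coincide. For a kernel $\Phi$, put

$$
\Phi_{ij}=\Phi(|x_i-x_j|),\quad D_i=\sum_j\Phi_{ij},\quad S=\sum_iD_i,\quad A_{ij}=\frac{\Phi_{ij}}{D_i},\quad \pi_i=\frac{D_i}{S}.
$$

The attention matrix $A$ is reversible with respect to $\pi$. Its spectral gap, one minus its second-largest eigenvalue, is

$$
\gamma=\min_{f\text{ nonconstant}}\frac{\frac12\sum_{i,j}\Phi_{ij}(f_i-f_j)^2}{\min_{z\in\mathbb R}\sum_iD_i(f_i-z)^2}. \tag{1}
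$$

All kernels below are positive definite, so $0<\gamma\le1$. We translate the tokens so that $\sum_i\pi_ix_i=0$, and write $V=\sum_i\pi_i|x_i|^2$ for their variance.

### A family of fractional kernels.

Fix $0<\alpha<2$ and $0<\beta\le1$. For $d\ge3$, set $p=d+\alpha$ and

$$
\Phi(r)=(1+r^\beta)^{-p/\beta}. \tag{2}
$$

The FNA kernel of [3] is the case $\beta=1$. Every member of the family has the tail $r^{-d-\alpha}$. The local baseline of [3] is the Gaussian kernel $e^{-r^2}$.

The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha$ and $\beta$. **They never depend on the dimension.**

### Selectivity.

For $N\ge1$, we call $A$ *$N$-selective* if every query $i$ has a set $U_i$ of keys with

$$
\sum_{j\in U_i}A_{ij}\ge\frac12,\qquad \pi(U_i)\le\frac1N .
$$

If $\pi$ is uniform and each query gives half its weight to $k$ tokens, then $N=n/k$ is admissible. Measuring $U_i$ by $\pi$ prevents a sink shared by all queries from counting as a selection. Stationarity gives $\pi(\bigcup_iU_i)\ge1/2$, and each token in this union has mass at most $1/N$. Hence $N\le2n$.

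Let $\gamma^*(d,N)$ be the supremum of $\gamma$ over all $N$-selective configurations in $\mathbb R^d$, of any finite length.

### Spectral gap and token variance.

Our first result is an explicit inequality that every tied FNA head obeys.

**Theorem 1 (Gap–variance frontier).** *Let $\beta=1$, $0<\alpha<2$ and $d\ge3$. Every configuration satisfies*

$$
V\,\gamma\,\Big(\gamma-\frac{4-2\alpha}{d}\Big)_+^{2}\;\le\;2(1-\gamma)\Big(1-\gamma+\frac3d\Big). \tag{3}
$$

*The inequality is asymptotically exact. For each fixed $R>0$, the supremum of $\gamma$ over configurations with $V\ge R^2$ converges, as $d\to\infty$, to the unique $g\in(0,1)$ with*

$$
R^2g^3=2(1-g)^2. \tag{4}
$$

The limit does not involve $\alpha$. For large $R$ it behaves as $2^{1/3}R^{-2/3}$.

### Optimal gap at a given selectivity.

Define the crossover radius $R_*=d^{1/2+1/\beta}$ and the continuous decreasing function

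$$
\Psi(R)=\begin{cases}R^{-2\beta/(2+\beta)},&0<R\le R_*,\\[2pt] d^{-1}(R_*/R)^{\alpha},&R\ge R_*.\end{cases}
$$

**Theorem 2 (Optimal spectral gap).** *Let $0<\alpha<2$, $0<\beta\le1$, $d\ge3$ and $N\ge1$. For tied attention with the kernel (2),*

$$
\gamma^*(d,N)\asymp\Psi(N^{1/d}).
$$

*In particular, FNA has*

$$
\gamma^*(d,N)\asymp\begin{cases}N^{-2/(3d)},&N\le d^{3d/2},\\[2pt] d^{3\alpha/2-1}\,N^{-\alpha/d},&N\ge d^{3d/2}.\end{cases}
$$

*These orders are attained by configurations in which $\pi_i\asymp1/n$ and every query gives half its attention to at most $C$ tokens.*

*For tied Gaussian attention, $\gamma^*(d,N)\asymp N^{-2/d}$ with absolute constants.*

The Gaussian statement is the analog of the Spielman–Teng bound, and serves as a baseline.

## Mechanisms of the two-thirds law

### Origin of the exponent.

The following informal calculation explains the result. Spread the tokens over a sphere of radius $R$. Steps of length $1\ll r\ll R$ then receive weight roughly

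$$
r^{-2-\alpha}\exp\Big(-\frac{d}{\beta r^{\beta}}-\frac{d\,r^2}{8R^2}\Big).
$$

The first term in the exponential measures how far the kernel still is from its power-law tail. The second is the loss of available keys due to curvature. They balance at $r\asymp R^{2/(2+\beta)}$, and steps of this length give a gap of order $r^2/R^2=R^{-2\beta/(2+\beta)}$.

Both terms carry a factor $d$, whereas $\alpha$ occurs only in the prefactor. The prefactor can compete once the two terms have fallen to order one, which happens at $R\asymp R_*$.

### Fewer dimensions.

**Corollary 1.** *Fix a sufficiently small target gap $g>0$. For all large $N$, the least $d\ge3$ with $\gamma^*(d,N)\ge g$ is*

$$
\frac{\zeta\,\log N}{\log(1/g)+O(1)},
$$

*where $\zeta=2$ for the Gaussian kernel and $\zeta=2\beta/(2+\beta)$ for the kernel (2). The $O(1)$ term is bounded in terms of $\alpha$ and $\beta$.*

*Proof.* On the branch $N^{1/d}\ge R_*$ we have $\Psi\le1/d$, so a gap $g$ requires $d\le C/g$. In those dimensions $\Psi(N^{1/d})\to0$ as $N\to\infty$. Only the first branch is therefore relevant. There, $N^{-\zeta/d}\ge cg$ is necessary and $N^{-\zeta/d}\ge Cg$ is sufficient. For large $N$, the latter condition itself implies $N^{1/d}\le R_*$. The Gaussian case is immediate. ∎

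Letting $N\to\infty$ and then $g\to0$, FNA needs exactly one third of the head dimension of Gaussian attention, for every $\alpha<2$.

### Faster mixing with the same generator.

For general $\beta$, the factor three becomes $1+2/\beta$, which is unbounded as $\beta\downarrow0$. The continuum limit does not register this change. Indeed, $H(r)=r^p\Phi(r)$ increases to $1$, so as $\xi\to0$,

$$
\frac{\widehat\Phi(0)-\widehat\Phi(\xi)}{|\xi|^\alpha}=\int_{\mathbb R^d}\frac{1-\cos z_1}{|z|^{d+\alpha}}\,H\Big(\frac{|z|}{|\xi|}\Big)dz\;\longrightarrow\;\int_{\mathbb R^d}\frac{1-\cos z_1}{|z|^{d+\alpha}}\,dz .
$$

This is the symbol expansion from which [3, Theorem 2] is derived. All the kernels (2) thus have the same limiting generator, up to a factor depending on $d$, $\alpha$ and $\beta$.

## Discussion

We have determined, up to dimension-free constants, how quickly a tied FNA head can mix at a given selectivity. The results confirm that FNA can outperform Gaussian attention, and show that no embedding or bandwidth takes it beyond Theorem 2. For $N\le d^{3d/2}$, the exponent is set by the rate at which the kernel approaches its tail, and is independent of the tail index.

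The gap measurements of [3] use $n\le512$ and $d\ge8$. Hence $N^{1/d}<2.4$, while $R_*>22$. Their insensitivity to $\alpha$ agrees qualitatively with our results. We do not claim a quantitative prediction for those experiments, since trained embeddings need not be extremal and we have not tracked the constants in Theorem 2. Whether $\beta<1$ improves accuracy remains an empirical question.

Some restriction such as weight tying is necessary. Take $n=2^m$ and index the tokens from $0$. Place key $j$ at $\lfloor j/2\rfloor$ and query $i$ at $i\bmod(n/2)$ on a line. As $\kappa\to0$, each kernel considered here gives the de Bruijn walk $i\mapsto 2i,\,2i+1\pmod n$. This walk is $(n/2)$-selective, and all its nontrivial eigenvalues vanish.

## Methods

### Gaussian scale mixture

Write

$$
c_q=\frac{2^{1-q/2}}{\Gamma(q/2)},\qquad t_*=\frac{R_*}{d}=d^{1/\beta-1/2}\ge\sqrt d,\qquad H(r)=r^p\Phi(r)=(1+r^{-\beta})^{-p/\beta}.
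$$

Then $c_qz^{q-1}e^{-z^2/2}$ is a probability density on $(0,\infty)$ with second moment $q$.

**Lemma 1.** *We have $\Phi(r)=\int_0^\infty e^{-r^2/2t^2}w(t)\,dt$ for a probability density $w(t)=c_pt^{-p-1}h(t)$ with the following properties.*

1. *The function $h$ is increasing, $h\le1$, and $h(t)\gtrsim1$ for $t\ge t_*$.*
2. *For all $r>0$, $h(r/\sqrt{2p})\le2H(r)$.*
3. *The function $u(t)=t^3h'(t)/h(t)$ satisfies $0<u(t)\lesssim(dt^2)^{1-\beta/2}$. If $\beta=1$, then $u^2+u\le(p+1)t^2$.*

*Proof.* The function $y\mapsto e^{-y^{\beta/2}}$ is completely monotone. Hence $e^{-r^\beta}=\mathbb E e^{-r^2/2Z^2}$ for a positive random variable $Z$ [10]. For $\beta=1$, $Z$ is the absolute value of a standard normal variable. Integrating against $r^{q-1}dr$ gives $\mathbb EZ^q=c_q\Gamma(q/\beta)/\beta$.

Let $\Lambda$ be an independent Gamma variable of shape $p/\beta$. Then $\Phi(r)=\mathbb Ee^{-\Lambda r^\beta}$, so we may take $w$ to be the density of $Z\Lambda^{-1/\beta}$:

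$$
w(t)=\frac{\beta\,t^{-p-1}}{\Gamma(p/\beta)}\,\mathbb E\big[Z^pe^{-Z^\beta/t^\beta}\big].
$$

Thus $h(t)=\mathbb Ee^{-Y/t^\beta}$, where $Y$ has the law of $Z^\beta$ reweighted by $Z^p/\mathbb EZ^p$. Its mean is

$$
\mathbb EY=\frac p\beta\,\frac{c_{p+\beta}}{c_p}\asymp d^{1-\beta/2}=t_*^\beta .
$$

Jensen's inequality gives part 1. Since $h$ increases,

$$
\Phi(r)\ge h(t)\,r^{-p}\int_0^{r/t}c_pz^{p-1}e^{-z^2/2}dz .
$$

For $r/t=\sqrt{2p}$ the integral is at least $1/2$, by Markov's inequality. This is part 2.

Finally, $u(t)=\beta t^{2-\beta}m$, where $m\le\mathbb EY$ is the mean of $Y$ reweighted by $e^{-Y/t^\beta}$. This gives the first claim of part 3. For $\beta=1$ the reweighted density is proportional to $y^pe^{-y^2/2-y/t}$. Integration by parts shows that $y^2+y/t$ has mean $p+1$ under it. Therefore $m^2+m/t\le p+1$, which is the second claim. ∎

### Uncertainty at a single scale

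For $t>0$, weight the ordered pairs $(i,j)$ in proportion to $e^{-|x_i-x_j|^2/2t^2}$. Let $a(t)$ and $b(t)$ be the resulting means of $|x_i-x_j|^2$ and $|x_i+x_j|^2$. Put

$$
s(t)=d\,t^2,\qquad F(t)=t^{-d}\sum_{i,j}e^{-|x_i-x_j|^2/2t^2}.
$$

Differentiation gives $tF'/F=-(s-a)/t^2$.

**Lemma 2.** *For every $t>0$ we have $a<s$ and*

$$
(s-a)(s+b)\ge s^2, \tag{5}
$$

$$
\int_{2t}^\infty y^{1-\alpha}F(y)\,dy\lesssim F(t)\Big(\frac{s+b}{d^2}\Big)^{1-\alpha/2}. \tag{6}
$$

*Proof.* Let $f(x)=\sum_ie^{-|x-x_i|^2/t^2}$ and $m_{ij}=(x_i+x_j)/2$. The product of the $i$th and $j$th summands is $e^{-|x_i-x_j|^2/2t^2}e^{-2|x-m_{ij}|^2/t^2}$. Also, $(x-x_i)\cdot(x-x_j)=|x-m_{ij}|^2-|x_i-x_j|^2/4$. Gaussian integration yields

$$
\frac{\int|x|^2f^2}{\int f^2}=\frac{s+b}4,\qquad \frac{\int|\nabla f|^2}{\int f^2}=\frac{s-a}{t^4}.
$$

By Heisenberg's inequality, the product of these ratios is at least $d^2/4$. This proves $a<s$ and (5).

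Next,

$$
F(t)=(2\pi)^{-d/2}\int\Big|\sum_je^{\mathrm i\xi\cdot x_j}\Big|^2e^{-t^2|\xi|^2/2}d\xi ,
$$

and the integrand is proportional to $|\hat f|^2$. Let $\langle\cdot\rangle$ denote the average with this weight. Hardy's inequality, $\int|\xi|^{-2}|\hat f|^2\le4(d-2)^{-2}\int|\nabla\hat f|^2$, and Plancherel's theorem give

$$
\langle|\xi|^{-2}\rangle\le\frac{s+b}{(d-2)^2}.
$$

For $y\ge2t$ we have $F(y)\le F(t)\langle e^{-3y^2|\xi|^2/8}\rangle$. The left side of (6) is therefore at most $CF(t)\langle|\xi|^{\alpha-2}\rangle$. Jensen's inequality completes the proof. ∎

### Upper bounds in terms of the variance

Assume $V>0$, since otherwise there is nothing to prove. Draw a triple $(i,j,T)$ from the law

$$
S^{-1}e^{-|x_i-x_j|^2/2t^2}w(t)\,dt .
$$

The pair $(i,j)$ is a stationary step of the attention walk. The scale $T$ has density

$$
\omega(t)=c_pS^{-1}t^{-1-\alpha}h(t)F(t).
$$

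Write $\bar a,\bar b,\bar s,\bar u$ for the means of $a(T),b(T),s(T),u(T)$. They are finite because $\omega\le n^2w/S$ and $p>2$. Note that $\bar a+\bar b=4V$. Set $\theta=1-\bar a/\bar s\in(0,1]$.

Use the coordinate functions in (1) and sum over the coordinates. This gives

$$
2\gamma V\le\bar a=(1-\theta)\bar s. \tag{7}
$$

By (5) and the Cauchy–Schwarz inequality, $(\bar s-\bar a)(\bar s+\bar b)\ge\bar s^2$. Equivalently, $\bar a\le\theta\bar b$. Hence

$$
\gamma\le\frac{2\bar a}{\bar a+\bar b}\le\frac{2\theta}{1+\theta},\qquad\text{so}\qquad(2-\gamma)\theta\ge\gamma. \tag{8}
$$

A third relation follows from

$$
(t^3\omega)'=\big[(2-\alpha)t^2+u-(s-a)\big]\omega .
$$

The function $t^3\omega$ vanishes at infinity because $p>2$. It vanishes at zero by Lemma 1(2), since $H(r)\le r^p$. Integrating over $(0,\infty)$ gives the identity

$$
\theta=\frac{2-\alpha}d+\frac{\bar u}{\bar s}. \tag{9}
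$$

**Proof of (3).** Let $\beta=1$ and $\vartheta=\bar u/\bar s>0$. Lemma 1(3) and Jensen's inequality give $\bar u^2+\bar u\le(p+1)\bar s/d$. Using (9),

$$
\vartheta^2\bar s\le\frac{p+1}d-\vartheta=1-\theta+\frac3d .
$$

Together with (7), this gives $2\gamma V\vartheta^2\le(1-\theta)(1-\theta+3/d)$. By (8) and (9),

$$
(2-\gamma)\vartheta\ge\Big(\gamma-\frac{4-2\alpha}d\Big)_+,\qquad(2-\gamma)(1-\theta)\le2(1-\gamma).
$$

Multiplying the preceding inequality by $(2-\gamma)^2$ now proves (3). ∎

**Proposition 3.** *For every kernel (2) and every configuration with $V>0$, $\gamma\lesssim\Psi(\sqrt V)$.*

*Proof.* Lemma 1(3) and Jensen's inequality give $\bar u\lesssim\bar s^{1-\beta/2}$. Equations (7)–(9) then yield $\gamma\lesssim d^{-1}+(\gamma V)^{-\beta/2}$. Considering which term is larger, we obtain

$$
\gamma\lesssim d^{-1}+V^{-\beta/(2+\beta)}.
$$

Since $\Psi(R_*)=1/d$, this settles the case $V\le R_*^2$.

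Now let $V\ge R_*^2=d^2t_*^2$. For $t\in[t_*,2t_*]$, Lemma 1(1) gives $c_pS^{-1}F(t)\lesssim t_*^{1+\alpha}\omega(t)$. By (6) and $h\le1$,

$$
\mathbb E[T^2;\,T\ge4t_*]\lesssim t_*^{1+\alpha}\,\omega(t)\Big(\frac{4dt_*^2+b(t)}{d^2}\Big)^{1-\alpha/2}.
$$

Average over $t\in[t_*,2t_*]$, and use Jensen's inequality with $\bar b\le4V$. The result is

$$
\mathbb E[T^2;\,T\ge4t_*]\lesssim t_*^\alpha(V/d^2)^{1-\alpha/2}.
$$

Therefore $\bar s=d\,\mathbb ET^2\lesssim d^{-1}\big(R_*^2+R_*^\alpha V^{1-\alpha/2}\big)$. The second term dominates, and (7) finishes the proof. ∎

For the Gaussian kernel there is a single scale, $t^2=1/2$. The inequality $a<s$ and the coordinate test functions give $\gamma\le d/(4V)$.

### Selectivity forces variance

**Lemma 3.** *Let $\Phi$ be positive and nonincreasing, with $\Phi(0)=1$. If $A$ is $N$-selective, then for every $r>0$,*

$$
N\le\frac{64}{\Phi(2r)}\Big(1+\frac{8\sqrt V}r\Big)^d .
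$$

*Proof.* The keys $j\in U_i$ with $A_{ij}<N\pi_j/4$ receive total weight at most $1/4$. So with probability at least $1/4$, a stationary step satisfies

$$
\frac N4\le\frac{A_{ij}}{\pi_j}\le\frac S{D_iD_j}.
$$

Call a token *light* if its degree is at most $D_*=\sqrt{4S/N}$. Every such step has a light endpoint, so the light tokens have mass at least $1/8$. By Markov's inequality, those within distance $4\sqrt V$ of the origin have mass at least $1/16$.

Cover this ball by at most $(1+8\sqrt V/r)^d$ balls of radius $r$. A ball that contains a light token contains at most $D_*/\Phi(2r)$ tokens. Its light tokens therefore have mass at most $D_*^2/(S\Phi(2r))=4/(N\Phi(2r))$. Summing over the cover proves the claim. ∎

**Upper bounds in Theorem 2.** For the kernel (2), take $r=1$ to get $N^{1/d}\lesssim1+\sqrt V$. We will use the elementary property

$$
\Psi(R/\lambda)\le\lambda^2\Psi(R)\qquad(\lambda\ge1). \tag{10}
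$$

If $V\ge1$, Proposition 3 and (10) give $\gamma\lesssim\Psi(N^{1/d})$. If $V<1$, then $\Psi(N^{1/d})\gtrsim1\ge\gamma$.

For the Gaussian kernel, $r=\sqrt d$ gives $N^{1/d}\lesssim1+\sqrt{V/d}$. Combine this with $\gamma\le\min\{1,d/(4V)\}$. ∎

### Random tokens on a sphere

Let $x,y$ be independent uniform points on the sphere of radius $R$ in $\mathbb R^d$. Their distance $r=|x-y|$ has density

$$
M\,r^{d-2}\Big(1-\frac{r^2}{4R^2}\Big)^{(d-3)/2}\ \text{ on }[0,2R],\qquad M=\frac{\Gamma(d/2)\,R^{1-d}}{\sqrt\pi\,\Gamma(\frac{d-1}2)}\asymp\sqrt d\,R^{1-d}. \tag{11}
$$

For a nonzero mixture $K$ of the kernels $e^{-r^2/2t^2}$, with a finite positive mixing measure, define

$$
\mu_K=\mathbb EK(r),\qquad g_K=\frac{\mathbb E[r^2K(r)]}{2R^2\mu_K}.
$$

**Lemma 4.** *Let $\nu=d/2-1$.*

1. *If the mixture uses only scales $t\ge t_0$, then $g_K\ge\nu/(\nu+R^2/t_0^2)$.*
2. *Draw $n$ independent uniform tokens on the sphere. Let $\delta>0$ and $\sigma=nK(0)^2/\delta^2$. With probability at least $1-\sigma-2ne^{-2/\sigma}$, every sum $\sum_{j\ne i}K_{ij}$ is within $\delta$ of $(n-1)\mu_K$, and for all $f$,*

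$$
\frac12\sum_{i,j}K_{ij}(f_i-f_j)^2\ge(n\mu_Kg_K-2\delta)\min_z\sum_i(f_i-z)^2 .
$$

*Proof.* By the Funk–Hecke formula, the Gaussian kernel of scale $t$ acts on spherical harmonics of degree $l$ with eigenvalue proportional to the Bessel function $I_{\nu+l}(R^2/t^2)$. The factor of proportionality does not depend on $l$. Amos's inequality [11] states that

$$
\frac{I_{q+1}(z)}{I_q(z)}\le\frac z{q+\sqrt{q^2+z^2}}\qquad(q\ge0,\ z>0).
$$

The eigenvalues therefore decrease with $l$, and the same holds for mixtures. The top two eigenvalues of $K$ are $\mu_K$ and $\mathbb E[K(r)\,x\cdot y]/R^2=\mu_K(1-g_K)$. The inequality with $q=\nu$ gives part 1.

The claim about row sums is Hoeffding's inequality. For the spectrum, we use the covariance comparison of [12]. Let $\phi$ be a feature map of $K$. The operator $\sum_i\phi(x_i)\otimes\phi(x_i)$ has the same nonzero eigenvalues as the matrix $(K_{ij})$. Its mean has $n$ times the nonzero eigenvalues of the integral operator, and its variance in Hilbert–Schmidt norm is at most $nK(0)^2$.

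By the inequalities of Chebyshev and Weyl, the second eigenvalue of $(K_{ij})$ is at most $n\mu_K(1-g_K)+\delta$, except with probability $\sigma$. On the Hoeffding event, every full row sum is at least $n\mu_K-\delta$. The graph Laplacian of $(K_{ij})$ then has second-smallest eigenvalue at least $n\mu_Kg_K-2\delta$. ∎

**Completion of the proof of Theorem 1.** By (3), any limit point $g'$ of the suprema satisfies $R^2g'^3\le2(1-g')^2$. Thus $g'\le g$.

For the converse, fix $d$ and apply Lemma 4 with $K=\Phi$ and $\delta=n^{3/4}$. As $n\to\infty$, with probability tending to one, $D_i=(1+o(1))n\mu_\Phi$ uniformly in $i$. Consequently $V=R^2+o(1)$ and $\gamma\ge g_\Phi-o(1)$.

The density (11) multiplied by $\Phi$ is proportional to

$$
r(1+r)^{-3-\alpha}e^{(d-3)\psi(r)},\qquad\psi(r)=\log\frac r{1+r}+\frac12\log\Big(1-\frac{r^2}{4R^2}\Big).
$$

The function $\psi$ is strictly concave, and its maximizer $\ell$ solves $\ell^2(2+\ell)=4R^2$. The normalized density concentrates at $\ell$ as $d\to\infty$. Hence

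$$
g_\Phi\to\frac{\ell^2}{2R^2}=\frac2{2+\ell},
$$

and this number solves (4). To ensure $V\ge R^2$, run the argument with a radius $R'>R$ and then let $R'\downarrow R$. ∎

### Construction below the crossover

To obtain a sharply selective head, we sample the sphere so sparsely that a token's score with itself outweighs all its distant scores together.

**Proposition 4.** *There is $R_0=R_0(\alpha,\beta)$ with the following property. If $R_0\le R\le R_*$, some configuration of $n\ge(cR)^d$ tokens has $D_i\le C$ for all $i$ and $\gamma\gtrsim\Psi(R)$. Each of its rows gives at least half its weight to at most $C$ tokens.*

*Proof.* Taking $R_0$ large also forces $d$ to be large, because $R_0\le R_*$. Put

$$
\ell=R^{2/(2+\beta)},\qquad\tau=d\ell^{-\beta}=d\ell^2/R^2=d\,\Psi(R)\in[1,d].
$$

*Number of tokens.* We have $r^{d-2}\Phi(r)=r^{-2-\alpha}H(r)\le\min\{1,r^{-2}\}$. On $[\ell/2,\ell]$, both $H(r)$ and $(1-r^2/4R^2)^{(d-3)/2}$ are at least $e^{-C\tau}$. By (11), the mean score $\mu=\mu_\Phi$ satisfies

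$$
cM\ell^{-1-\alpha}e^{-C\tau}\le\mu\le2M. \tag{12}
$$

Draw $n=\lfloor1/(4\mu)\rfloor$ independent uniform tokens on the sphere. Since $R\le R_*\le C^d$, we have

$$
\tfrac18\le n\mu\le\tfrac14,\qquad nM\le C^d,\qquad(cR)^d\le n\le(CR)^d,\qquad\log n\lesssim d\log d .
$$

*Removal of small scales.* Let $t_0=\varepsilon\ell/\sqrt{2p}$, where $\varepsilon$ is a small constant. By (11) and Lemma 1(2), the scales $t<t_0$ contribute to $\mu$ at most

$$
M\frac{c_p}{c_{d-1}}\int_0^{t_0}t^{-2-\alpha}h(t)\,dt\lesssim M\int_0^{\varepsilon\ell}r^{-2-\alpha}H(r)\,dr .
$$

Here we used $c_p/c_{d-1}\asymp d^{-(1+\alpha)/2}$. Suppose that $\varepsilon\ell\ge1$ and $\varepsilon^{-\beta}\ge8$. On the range of integration,

$$
\frac{rH'(r)}{H(r)}=\frac p{1+r^\beta}\ge\frac{\tau\varepsilon^{-\beta}}2\ge4 ,
$$

so the integrand is increasing. The last integral is therefore at most

$$
(\varepsilon\ell)^{-1-\alpha}H(\varepsilon\ell)\le(\varepsilon\ell)^{-1-\alpha}e^{-\tau\varepsilon^{-\beta}/2}.
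$$

Compare this with (12), and recall that $\tau\ge1$. We can fix $\varepsilon=\varepsilon(\alpha,\beta)$ so that the small scales contribute at most $\mu/2$. We then enlarge $R_0$ to ensure $\varepsilon\ell\ge1$.

*Mixing.* Let $K(r)=\int_{t_0}^\infty e^{-r^2/2t^2}w(t)\,dt$. Then $K\le\Phi$ and $n\mu_K\ge1/16$. Lemma 4(1) gives

$$
g_K\gtrsim\ell^2/R^2=\Psi(R)\ge1/d .
$$

Moreover, $K(0)\le e^pK(\varepsilon\ell)\le(e/\varepsilon\ell)^p$. As $\ell^2\ge R^{4/3}$, a large $R_0$ ensures

$$
nK(0)^2\le(CR^{-1/3})^d\le2^{-d}.
$$

Apply Lemma 4(2) with $\delta=d^{-2}$. With probability tending to one as $d\to\infty$, uniformly in $R$, we get for all $f$

$$
\sum_{i,j}\Phi_{ij}(f_i-f_j)^2\gtrsim\Psi(R)\min_z\sum_i(f_i-z)^2. \tag{13}
$$

*Degrees and selectivity.* Let $U_i$ consist of the tokens within distance $r_0=d^{-1/2}$ of $x_i$, including $i$ itself. Put $\lambda=e^{\sqrt d/2}$. Every score outside $U_i$ is at most $\Phi(r_0)\le(1+r_0)^{-d}\le1/\lambda$. Since $e^y\le1+2y$ on $[0,1]$,

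$$
\mathbb P\Big(\sum_{j\notin U_i}\Phi_{ij}>1\Big)\le e^{-\lambda+2\lambda n\mu}\le e^{-\lambda/2}.
$$

For a positive integer $J$ and large $d$,

$$
\mathbb P(|U_i|>J)\le(nMr_0^{d-1})^J\le d^{-Jd/4}.
$$

Recall that $\log n\lesssim d\log d$. For a large constant $J$, both probabilities remain $o(1)$ after summing over $i$.

Some configuration therefore satisfies (13) and avoids all these events. In it, $D_i\le J+1$. The set $U_i$ receives at least half of row $i$, because $\Phi_{ii}=1$. Equations (1) and (13) give the bound on $\gamma$. ∎

### Construction above the crossover

**Proposition 5.** *There is $C_1=C_1(\alpha,\beta)\ge1$ with the following property. If $R\ge C_1R_*$, some configuration of $n\ge(cR)^d$ tokens has $D_i\le2$ for all $i$ and $\gamma\gtrsim\Psi(R)$.*

*Proof.* We choose a lattice, compare its walk with a continuous one, and bound the latter.

*The lattice.* We average over shears, as in classical proofs of the Minkowski–Hlawka theorem [13]. For $k\le d$, let

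$$
q_k=\int_{\mathbb R^k}\Phi(|y|)\,dy=\int_0^\infty(\sqrt{2\pi}\,t)^kw(t)\,dt .
$$

Jensen's inequality gives $q_k\le q_d^{k/d}$. Polar coordinates and Stirling's formula give

$$
q_d=\frac{2\pi^{d/2}}{\Gamma(d/2)}\,\frac{\Gamma(d/\beta)\Gamma(\alpha/\beta)}{\beta\,\Gamma(p/\beta)}\asymp(2\pi)^{d/2}c_p\,t_*^{-\alpha},\qquad q_d^{1/d}\asymp d^{-1/2}. \tag{14}
$$

Set $\rho_k=3q_d^{1/d}$ for $k<d$, and $\rho_d=2\cdot3^{1-d}q_d^{1/d}$. The box $\Pi=\prod_k[0,\rho_k)$ has volume $v=2q_d$ and diameter $\Delta\lesssim1$. It is a fundamental domain of the lattice $\mathcal L$ with basis

$$
\rho_k\mathbf e_k+\sum_{l<k}\xi_{lk}\rho_l\mathbf e_l\qquad(1\le k\le d),
$$

where the $\xi_{lk}$ are independent and uniform on $[0,1)$.

Group the nonzero lattice vectors by their last nonzero coefficient, say $m$ in position $k$. Consider the first $k-1$ coordinates of $m$ times the $k$th basis vector. They are uniform modulo the lattice generated by the earlier basis vectors. The expected total score of this group is thus

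$$
(\rho_1\cdots\rho_{k-1})^{-1}\int_{\mathbb R^{k-1}}\Phi(|(y,m\rho_k)|)\,dy .
$$

Since $\Phi$ decreases, the sum over $m\ne0$ is at most $q_k/(\rho_1\cdots\rho_k)$. Hence

$$
\mathbb E\sum_{x\in\mathcal L\setminus\{0\}}\Phi(|x|)\le\sum_{k<d}3^{-k}+\frac12\le1 .
$$

Fix a lattice for which the sum is at most $1$. Let $B$ be the centered ball of radius $R$. Take as tokens the lattice points $x_i$ whose cells $x_i+\Pi$ meet $B$, and let $\Omega\supseteq B$ be the union of these cells. Then $D_i\le2$ and $n\ge|B|/v\ge(cR)^d$.

*Comparison of kernels.* Choose $C_1$ so that $R/(2d)\ge\max\{t_*,\Delta\}$. Let $\varphi_t$ be the density of $\mathcal N(0,t^2I_d)$. For $x$ in cell $i$ and $y$ in cell $j$,

$$
|x_i-x_j|^2\le(|x-y|+\Delta)^2\le(1+1/d)|x-y|^2+(d+1)\Delta^2 .
$$

Insert this in the mixture, keeping only the scales $t\ge t_*\ge\sqrt d$. The last term and the factor $h$ each cost a constant factor. Rescaling $t$ by $\sqrt{1+1/d}$ costs a further factor $(1+1/d)^{-p/2}\gtrsim1$. By (14),

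$$
\Phi_{ij}\gtrsim c_p\int_{t_*}^\infty e^{-|x-y|^2/2t^2}t^{-p-1}dt\gtrsim v\Big(\frac{R_*}R\Big)^\alpha\int_{R/(2d)}^{R/d}\varphi_t(x-y)\,\frac{dt}t. \tag{15}
$$

*A nonlocal Poincaré inequality.* We claim that, for bounded $f$ and $R/(2d)\le t\le R/d$,

$$
\min_z\int_\Omega(f-z)^2\lesssim d\iint_{\Omega\times\Omega}\varphi_t(x-y)\,(f(x)-f(y))^2\,dx\,dy. \tag{16}
$$

The proof is a smoothing argument of the kind used in [14].

First, $m(x)=\int_B\varphi_t(x-y)\,dy\gtrsim1$ on $\Omega$. The function $m$ is radially decreasing and $\Delta\le t$, so it suffices to check $x=(R+t)\mathbf e_1$. With probability bounded below, a standard Gaussian vector $Z$ satisfies $Z_1\in[-4,-3]$ and $\sum_{k>1}Z_k^2\le2d$. On this event, since $R\ge d\,t$ and $d\ge3$,

$$
|x+tZ|^2\le(R-2t)^2+2d\,t^2\le R^2 .
$$

Let $P_x$ be the probability measure on $B$ with density $\varphi_t(x-\cdot)/m(x)$. Define

$$
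G(x)=\int f\,dP_x,\qquad Q(x)=\int(f(y)-f(x))^2\,dP_x(y).
$$

Then $(f-G)^2\le Q$ and $\nabla G(x)=t^{-2}\operatorname{Cov}_{P_x}(f(y),y)$. Under $P_x$, the variance of $y$ in any direction is at most $t^2/m(x)$. The Cauchy–Schwarz inequality gives $|\nabla G|^2\lesssim Q/t^2$.

The ball $B$ has Poincaré constant at most $R^2/(d+1)$. Indeed, its uniform measure is a coordinate projection of the uniform measure on the sphere of radius $R$ in $\mathbb R^{d+2}$, whose first Laplace eigenvalue is $(d+1)/R^2$. With $z$ equal to the mean of $G$ on $B$, it follows that

$$
\int_B(f-z)^2\lesssim\Big(1+\frac{R^2}{d\,t^2}\Big)\int_BQ\lesssim d\int_BQ .
$$

For $x\in\Omega$ we have $(f(x)-z)^2\le2Q(x)+2\int(f-z)^2dP_x$. Integrating and using $m\gtrsim1$ gives

$$
\int_\Omega(f-z)^2\lesssim\int_\Omega Q+\int_B(f-z)^2\lesssim d\int_\Omega Q .
$$

One more use of $m\gtrsim1$ proves (16).

*Conclusion.* Extend a vector $(f_i)$ to $\Omega$ by making it constant on each cell. Equations (15) and (16) give

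$$
\sum_{i,j}\Phi_{ij}(f_i-f_j)^2\gtrsim\frac1d\Big(\frac{R_*}R\Big)^\alpha\min_z\sum_i(f_i-z)^2 .
$$

Since $D_i\le2$, equation (1) yields $\gamma\gtrsim\Psi(R)$. ∎

### Lower bounds in Theorem 2

In both constructions $1\le D_i\le C$, so $\pi_i\asymp1/n$. Each row gives half its weight to at most $C$ tokens; in Proposition 5 we take $U_i=\{i\}$. The configurations are therefore $N$-selective whenever $R\ge C_2N^{1/d}$, for a suitable constant $C_2\ge R_0$.

Put $R_1=C_2N^{1/d}$. If $R_1\le R_*$, use Proposition 4 with $R=R_1$. Otherwise use Proposition 5 with $R=C_1R_1$. In both cases, (10) gives $\gamma\gtrsim\Psi(N^{1/d})$.

For the Gaussian kernel, take the grid $\{1,\dots,L\}^d$ with $L=\lceil4e^2N^{1/d}\rceil$. Its attention matrix is a tensor power of the one-dimensional matrix. The eigenvalues are nonnegative, so the two matrices have the same gap. In one dimension the degrees lie in $[1,2]$, and comparison with the path in (1) gives $\gamma\gtrsim L^{-2}$.

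Since $\sum_{k\in\mathbb Z}k^2e^{-k^2}<1$, each row has mean squared step at most $d$. Half its weight thus lies within distance $\sqrt{2d}$. This neighborhood contains at most $e^{2d}\sum_{k\in\mathbb Z^d}e^{-|k|^2}\le(2e^2)^d$ tokens, each of stationary mass at most $(2/L)^d$. The grid is therefore $N$-selective and has $\gamma\gtrsim N^{-2/d}$. This completes the proof of Theorem 2. ∎
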